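\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Pd}{\mathbb{P}_d}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Packet Length Governs the Coding Gain in Buffer-Limited MANETs with I.I.D. Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cell-partitioned mobile ad hoc network (MANET) with $n$ nodes, constant density and i.i.d.\ mobility, two-hop relaying with buffers of $B\le n$ packets has throughput $\Theta(B/n)$. We ask whether coding can do better when packets have a finite length $F\ge4\log n$ and all control information is charged to the links and buffers. For $2\le B=n^{o(1)}$ we show that a polynomial gain is possible if and only if $F$ is at least a positive power of $n$. First, we construct a linear code across flows from directional derivatives of multivariate polynomials. With two-packet buffers and $F=n^{O(\epsilon^{-1}\log(2/\epsilon))}$, it attains throughput $n^{-\epsilon}$ and end-to-end delay $n^{\epsilon}$ with vanishing packet loss, provided that two nodes in contact may split a slot between the two directions. Second, we prove that every protocol, including multi-hop and nonlinear ones, has throughput $O(B^2F\log^3n/n)$. Two-hop relaying is therefore optimal up to polylogarithmic factors when $B$ and $F$ are polylogarithmic. The same argument gives a delay--throughput bound for arbitrary codes and arbitrary buffer sizes.
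\end{abstract}

\section{Introduction}\label{sec:intro}

Mobility allows an ad hoc network to offer constant throughput to each of its $n$ flows \cite{GT}, but the packets then spend a long time in relays. For the cell-partitioned model with i.i.d.\ mobility, Neely and Modiano \cite{NM} showed that protocols which copy and forward packets have a delay-to-throughput ratio of $\Omega(n)$. Herdtner and Chong \cite{HC} studied the throughput lost to finite storage. Liu, Sheng, Xu, Li and Jiang \cite{Liu} analyzed two-hop relaying with a shared relay buffer of $B$ packets. They obtained an expression for the end-to-end (E2E) delay and the throughput formula
\begin{equation}\label{eq:twohop}
p_{sd}+p_{sr}\frac{B}{n-2+B},
\end{equation}
where $p_{sd}$ and $p_{sr}$ are the probabilities of a source-to-destination and a source-to-relay opportunity; see also \cite{Liu2,Liu3}. At constant density, \eqref{eq:twohop} is $\Theta(B/n)$ for $B\le n$. They proposed going beyond two hops as future work.

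Coding has also been studied in such networks. Ying, Yang and Srikant \cite{YYS} used erasure codes and an adjustable transmission range to improve the delay--throughput trade-off. Their converse assumes that packets of different flows are never combined. Kong, Yeh and Soljanin \cite{KYS} and Zhang, Zhu and Fang \cite{ZZF} obtained order improvements over replication from particular coding schemes, and \cite{ZZF} also accounts for storage. Urgaonkar and Neely \cite{UN} gave an example in which coding combined with overhearing increases the capacity.

These results do not say whether $B/n$ is a limit of the network or only of the protocols examined. The question is tied to overhead, which Andrews \emph{et al.} \cite{Andrews} list among the main obstacles to a capacity theory of MANETs. The protocol of \cite{Liu} needs just a one-bit handshake, whereas a code across flows may need to know who has met whom. That information must use the same links and buffers as the data. The packet length, which does not appear in \eqref{eq:twohop}, then becomes a parameter of the problem.

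We study the capacity $\mu(n,B,F)$ with packets of $F$ bits and with this overhead included. We work in the cell-partitioned model with i.i.d.\ mobility and constant density, with $B\ge2$ and $F\ge4\log n$. Two nodes in contact may split their slot between the two directions. Our contributions are the following.

\begin{itemize}
\item We give a coded protocol that improves on \eqref{eq:twohop} by a polynomial factor using packets of polynomial length (Theorem~\ref{thm:ach}). With $B=2$ and $F=n^{O(\epsilon^{-1}\log(2/\epsilon))}$, it has throughput $n^{-\epsilon}$, E2E delay $n^{\epsilon}$ and vanishing loss. With quasi-polynomial $F$, it has throughput $\Omega(1/\log^2n)$ and delay $O(\log^2n)$ at any fixed loss probability. It uses no overhearing and no knowledge of future contacts.

\item We prove that $\mu(n,B,F)=O(B^2F\log^3n/n)$, with no restriction on the number of hops or on the code (Theorem~\ref{thm:conv}). So the gain over \eqref{eq:twohop} is at most the buffer size \emph{in bits}, up to logarithmic factors. For $B=n^{o(1)}$, the two theorems show that a polynomial gain exists exactly when $F=n^{\Omega(1)}$.

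\item We bound the delay of arbitrary codes (Theorem~\ref{thm:delay}). For delays up to a small multiple of $\sqrt{n/F}/\log n$, the Neely--Modiano bound holds for all codes and all buffer sizes, up to a factor $O(F\log^2n)$.
\end{itemize}

We know of no earlier polynomial gain over \eqref{eq:twohop} in this model, and of no earlier converse in it that covers all codes and vanishes polynomially in $n$.

Several ideas are borrowed. Distributing side information first and coding once its recipients are known is the principle of coded caching \cite{MN} and of transmission with outdated channel knowledge \cite{MT}. Both of those schemes split messages into exponentially many parts. Shanmugam, Tulino and Dimakis \cite{STD} obtained caching gains with polynomially many parts from the graphs of Alon, Moitra and Sudakov \cite{AMS}. Our code is algebraic instead, and it can be iterated over many rounds. Its use of derivatives at a point is related to \cite{WY}. We move data by random load balancing \cite{Val} and gossip averaging \cite{Boyd}. The converse is a hybrid argument together with an entropy inequality in the spirit of \cite{CLL}, which we derive from a result of \cite{BLM}.

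Section~\ref{sec:prelim} defines the model. Section~\ref{sec:ach} constructs the protocol and Section~\ref{sec:conv} proves the converses. Section~\ref{sec:cases} applies them to several ranges of packet length, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Assumptions}

\begin{enumerate}[({A}.i)]
\item Time is slotted. There are $n$ nodes and $m^2$ cells, and $n/m^2$ lies between two positive constants. In each slot, every node occupies an independent, uniformly chosen cell. We write $p=1/m^2$.

\item Node $i$ is the source of a flow to $\varphi(i)$, where $\varphi$ is a derangement. In each slot $t$ it generates a packet with probability $\lambda$. The content of this packet is a uniform string $W_{i,t}\in\{0,1\}^F$, which we take to be defined for every $t$. Contents, generation events and positions are all independent.

\item The nodes in a cell learn one another's identities and select one pair. This pair exchanges at most $F$ bits in total, counting both directions. These bits include all headers and control messages.

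\item Nodes know the parameters, $\varphi$ and the slot number. They share a random string that is independent of everything else. They have no location information. Computation within a slot is unrestricted.
\end{enumerate}

Our protocol selects the pair in each cell uniformly at random, and only that pair hears the exchange. The converses allow the selection to depend on everything known within the cell, and they allow the other nodes of the cell to overhear. The exchange in (A.iii) generalizes the transmission with a one-bit reply used in \cite{Liu}.

\subsection{Buffer Constraint}

As in \cite{Liu}, a node's own packets are stored free of charge. It can read all packets that it has generated so far, with their generation times, but it cannot alter them. Everything else that a node keeps from one slot to the next must fit in a buffer of $BF$ bits. This includes relayed data, partly decoded packets and control state.

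At the end of a slot, a node may output up to $\min\{2B,n\}$ pairs $(t,x)$, where $x\in\{0,1\}^F$ and the \emph{time stamp} $t$ is at most the current slot number. It cannot read its outputs later.

Throughout, $\log$ is the base-two logarithm, $B\ge2$ and $F\ge4\log n$ are integers, and $n$ is sufficiently large. The positive constants $c$ and $C$ depend only on the density bounds in (A.i) and may change from line to line. All results hold for every $\varphi$.

\subsection{Definitions}

\textbf{Delivery}: A pair output by $\varphi(i)$ is \emph{correct} if it has the form $(t,W_{i,t})$. The packet generated by $i$ in slot $t$ is delivered when this pair is first output.

\textbf{End-to-end Delay}: The E2E delay of a packet is the time from its generation to its delivery. It includes the wait at the source.

\textbf{Throughput Capacity}: The throughput of a flow is the lower limit of the expected number of its packets delivered per slot. The capacity $\mu(n,B,F)$ is the supremum, over $\lambda$ and over protocols, of the smallest throughput among the $n$ flows.

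\begin{remark}\label{rem:routing}
Suppose that bits are only copied and forwarded. A node meets the destination of each bit in its buffer with probability at most $p$, and it meets its own destination with probability $p$. So the throughput averaged over flows is at most $(B+1)p=O(B/n)$, whatever the number of hops. Any gain in order over \eqref{eq:twohop} must come from coding.
\end{remark}

\section{Achievable Throughput and Delay}\label{sec:ach}

Bringing a piece of data to a \emph{specified} node is slow, while bringing it to \emph{some} node is fast. We first build a code that needs only the second operation, and then implement it in the network.

\subsection{A Code for Arbitrarily Assigned Hints}

A server holds vectors $x_1,\dots,x_{k_0}\in\mathbb{F}_q^L$, where $k_0\le K$, and user $k$ wants $x_k$. In each of $R$ rounds, the server first prepares $K$ messages, called \emph{hints}. Then an arbitrary injection $\pi_r:[k_0]\to[K]$ is revealed to everyone, and user $k$ receives hint number $\pi_r(k)$. The hints of round $r$ may depend on $\pi_1,\dots,\pi_{r-1}$, but not on $\pi_r$.

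\begin{lemma}\label{lem:code}
Let $\tau\ge1$ and $R\ge2$ be integers and let $K=2^\tau$. There are a prime $q\le2KR^2\tau$, a length $3\le L\le K^{R\log(eR)}$ and a linear code with the following properties.
\begin{enumerate}[(a)]
\item Each hint has at most $K^{3/(R-1)}L$ symbols.
\item The vector $x_k$ is a sum of $R$ terms. The $r$th term is a linear function of the hint that user $k$ receives in round $r$, with coefficients determined by $\pi_1,\dots,\pi_r$.
\item Apart from the assignments, the server keeps only $k_0L$ symbols between rounds.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:code}.
\end{IEEEproof}

Without coding, a hint that is useful to whichever user receives it must contain data for all of them, which costs a factor $k_0$. Lemma~\ref{lem:code} replaces this factor by $RK^{3/(R-1)}$.

\subsection{Spreading Tokens Within a Group}

Under uniform selection, a given pair is selected in a slot with probability $\theta$, where $p(1-p)^{n-2}\le\theta\le p$. Hence $\theta=\Theta(1/n)$.

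A \emph{group} is the union of two disjoint sets $V,V'$ of $h$ nodes each. A \emph{step} consists of $\lceil1/(4h\theta)\rceil=O(n/h)$ slots. When a node of $V$ and a node of $V'$ are selected, they exchange one bit each to check whether either has already been matched in this group during this step. If neither has, they become \emph{matched}. Each step thus produces a matching of the group.

A \emph{phase} consists of $\tau$ steps. At its start, each node of the group launches $K=2^\tau$ \emph{tokens}, indexed by $\sigma\in\{0,1\}^\tau$. In step $j$, matched nodes swap their tokens of index $\sigma$ for every $\sigma$ with $\sigma_j=1$. Each node therefore always holds exactly one token of each index. Tokens need no headers, because the matchings determine their origins.

The phase is \emph{good} if, for all nodes $i,v$ of the group, the number of tokens launched by $i$ that end at $v$ lies in $[K/(4h),3K/(4h)]$. This is a property of the matchings alone.

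\begin{lemma}\label{lem:mix}
A phase fails to be good with probability at most $32h^3(15/16)^\tau$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mix}.
\end{IEEEproof}

\subsection{Throughput and End-to-end Delay}

\begin{theorem}\label{thm:ach}
(\textbf{Main result: achievability}) Let $h$ be a power of two with $2\le h\le n/(3B)$, and let $\rho$ be an integer with $1\le\rho\le\log h$. Suppose that $F\ge h^{C\rho\log(2\rho)}$, and put
\begin{equation}\label{eq:ach}
\lambda_0=\frac{cB}{n}\cdot\frac{h^{1-1/\rho}}{\rho\log h},\qquad
D_0=\frac{C\rho\,n\log h}{h^{1-1/\rho}}.
\end{equation}
There is a protocol that outputs only correct pairs and, for every $\lambda\le\lambda_0$, delivers each packet within $D_0$ slots with probability at least $1-\lambda/\lambda_0-h^{-2}$. In particular, $\mu(n,B,F)\ge\lambda_0/8$.
\end{theorem}

\begin{IEEEproof}
Let $C_0$ be a large absolute integer. Apply Lemma~\ref{lem:code} with $\tau=C_0\log h$ and $R=3C_0\rho+1$. Then $K=h^{C_0}$, $R\le3\tau+1$, and hints have at most $h^{1/\rho}L$ symbols.

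\emph{1) Forming groups.} Let $b=\lfloor n/h\rfloor\ge3B$. Color the flows with three colors so that flows $i$ and $\varphi(i)$ always differ. Flows of one color have disjoint endpoints, so there are at most $n/2<bh$ of them. Splitting each color in two gives six classes of at most $bh/2$ flows each. The classes take turns, each for one \emph{frame} of $2R+2$ phases. Six frames form a \emph{cycle}, which lasts $O(\rho(n/h)\log h)$ slots.

For the active class, fix disjoint sets $V_1,\dots,V_b$ of $h$ nodes such that the two endpoints of each flow lie in a common set. For $i\in[b]$ and $j\in[B]$, the group $V_i\cup V_{i+j}$ (indices modulo $b$) serves the flows of the class that lie in $V_i$. Each such flow is served by $B$ groups, and each node belongs to at most $2B$ groups. Since $2B<b$, each contact is used by at most one group. So all groups can run at once.

\emph{2) One frame in one group.} Number the phases $0,\dots,2R+1$. Each node keeps a table whose entries give, for each member of the group and each step of the frame, a partner, ``unmatched'' or ``unknown.'' It fills in its own entries, and matched nodes merge their tables. The table has at most $2h(2R+2)\tau\lceil\log(2h+2)\rceil\le K$ bits if $C_0$ is large.

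In a good phase some token travels from every node to every other. So after a good phase, every node knows all matchings of the earlier phases. Odd phases carry only tables. Even phases also carry data, as follows.

In phase $0$, each source launches $K$ tokens of $\lfloor L/3\rfloor$ data symbols, and the other nodes launch zeros. Every node of the group now acts as a server for its own instance of Lemma~\ref{lem:code}. It holds at most $3K/(4h)$ tokens of each flow and packs them, padding with zeros, into $K/(4h)$ vectors of $\mathbb{F}_q^L$. The user of these vectors is the destination of the flow. There are at most $h/2$ flows, so $k_0\le K/8$.

In phase $2r$, for $1\le r\le R$, each server launches its $K$ hints of round $r$ as tokens. Each destination receives at least $K/(4h)$ hints from each server. The first $K/(4h)$ of them, in order of index, are assigned to the vectors that the server holds for that destination. This defines the server's injection $\pi_r$, which everyone knows after phase $2r+1$. The server then prepares round $r+1$. Each destination adds the terms in Lemma~\ref{lem:code}(b) to running sums and discards the hints.

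This description assumes good phases; a node that lacks the information for an operation uses zeros. At the end of the frame, a destination \emph{accepts} if its table contains all matchings of phases $0,\dots,2R$ and shows these phases to be good. In that case its running sums are the vectors meant for it, and it recovers the data of its source. It certainly accepts if all $2R+2$ phases are good.

\emph{3) Links and buffers.} For one group, a node stores $K$ tokens, at most $KL/8$ symbols as a server, $KL/2$ symbols of running sums, its table and one flag. In one contact, two nodes exchange $K$ tokens in total, two tables and two flags. Both amounts are at most
\[
s_0=4Kh^{1/\rho}L\lceil\log q\rceil\le h^{O(\rho\log(2\rho))}
\]
bits. By the hypothesis on $F$, we can run $\lfloor F/(16s_0)\rfloor\ge1$ copies of the scheme on the same matchings. This satisfies (A.iii) and uses at most $BF/8$ bits of each buffer. In one frame, a group then carries for each of its flows a \emph{block} of
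\[
x=\lfloor F/(16s_0)\rfloor\,K\lfloor L/3\rfloor\lfloor\log q\rfloor
\]
bits, where $F/(1536h^{1/\rho})\le x\le F$. Each flow sends $B$ blocks per cycle.

\emph{4) Packets.} Divide time into \emph{periods} of $\lceil2F/(Bx)\rceil$ cycles. A period has $\Pi\le D_0/2$ slots, and $\Pi=O(n\log^2n)$. In each period a source sends $\beta=\max\{1,\lfloor Bx/(2F)\rfloor\}$ records, containing the first $\beta$ packets that it generated in the previous period. A record consists of a packet and a header of $\lfloor F/2\rfloor$ bits. The header gives the generation slot within the period, or marks the record as empty. Whether $Bx\ge2F$ or not, $\beta/\Pi$ is at least $Bx/(4F)$ divided by the cycle length. Hence $\beta/\Pi\ge\lambda_0$.

The destination outputs a packet if it has accepted all blocks of its record. This gives at most $\beta\le B$ outputs in a slot. At most one incomplete record is kept, with one flag, and $3F/2+1\le7BF/8$. So the buffer constraint holds.

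A record meets $O(h^{1/\rho})$ blocks. By Lemma~\ref{lem:mix}, it is lost with probability at most
\[
O(h^{1/\rho})\cdot(2R+2)\cdot32h^3(15/16)^\tau\le h^{-2}
\]
if $C_0$ is large. By Markov's inequality, a given packet is preceded by $\beta$ others in its period with probability at most $\lambda\Pi/\beta\le\lambda/\lambda_0$. If neither event occurs, the packet is delivered within $2\Pi\le D_0$ slots. Taking $\lambda=\lambda_0/2$ gives the last claim.
\end{IEEEproof}

\section{Limits of Arbitrary Codes}\label{sec:conv}

The protocol above works because the network learns which contacts each destination has had and then responds to them. We show that no protocol can do this for many destinations when buffers hold few bits. To this end we compare a destination with an observer whom the network does not notice.

\subsection{The Passive Observer}

Fix a protocol and a window of $T\le n$ consecutive slots, renumbered $1,\dots,T$. Let $\xi_t$ be the vector of positions in slot $t$, and let $S_j(t)$ be the buffer content of node $j$ at the start of that slot.

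Let $u$ be the law of a random subset of $[n]$ that contains each node independently with probability $p$. Let $J_t^d$ be the set of the other nodes in the cell of $d$ in slot $t$, with $d$ itself added with probability $p$ by an auxiliary coin. The coin has no effect on the network and only ensures that $J_t^d$ has law $u$.

The $\sigma$-field $\cF_0$ is generated by all packet contents and generation times, past and future, by the shared string, and by the positions before the window. The $\sigma$-field $\cF_t$ also contains the positions and coins of slots $1,\dots,t$. Thus $S_j(t)$ is $\cF_{t-1}$-measurable.

In slot $t$, the observer probes two sets $I_{t,1},I_{t,2}$ and records
\[
\Gamma_t=\big(I_{t,a},\,(S_j(t))_{j\in I_{t,a}}\big)_{a=1,2}.
\]
It also draws an independent uniform selector $A_t\in\{1,2\}$. We write $\Gamma=(\Gamma_1,\dots,\Gamma_T)$ and use two probability laws.
\begin{itemize}
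\item Under $\Q$, the sets $I_{t,a}$ have law $u$ and are independent of one another and of the network.
\item Under $\Pd$, the same holds except that $I_{t,A_t}=J_t^d$ for every $t$.
\end{itemize}
The network has the same law under both. For a probability density $r$ with respect to $u$, put
\begin{gather*}
\chi(r)=\sum_Ju(J)\,\psi(r(J)),\\
\psi(x)=\min\{(x-1)^2,|x-1|\}.
\end{gather*}
The density
\[
r_{d,t}(J)=\Q(J_t^d=J\mid\cF_{t-1},\Gamma_{>t})/u(J)
\]
describes what later passive observations reveal about the contacts of $d$ in slot $t$. Entropy $\mathsf{H}$ and mutual information $\mathsf{I}$ are in nats.

\begin{lemma}\label{lem:sub}
Let $\xi$ be the positions in one slot, and let $\Gamma'$ be a finite random variable that is independent of the auxiliary coins jointly with $\xi$. Let $r_d$ be the conditional density of $J^d$ given $\Gamma'$. Then
\[
\sum_d\E\chi(r_d)\le C\log^2n\cdot\mathsf{I}(\xi;\Gamma')+1.
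\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sub}.
\end{IEEEproof}

\begin{lemma}\label{lem:cmp}
For every node $d$ and every event $\cE$ determined by $\cF_0$, $\Gamma$ and $A_1,\dots,A_T$,
\[
\Pd(\cE)\le2\,\Q(\cE)+12\sum_{t=1}^T\E_{\Q}\chi(r_{d,t}).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cmp}.
\end{IEEEproof}

\begin{remark}
A standard hybrid argument, with one probe per slot and Pinsker's inequality, gives a sum of \emph{square roots} of the per-slot informations. That sum is small only for windows of length about $\sqrt{n/(BF)}$. Hiding the true contact set among two probes gives the linear dependence in Lemma~\ref{lem:cmp}, which reaches windows of length about $n/(BF)$.
\end{remark}

\subsection{Deliveries in a Window}

\begin{lemma}\label{lem:window}
For any protocol and any window of $T\le n$ slots, the following hold.
\begin{enumerate}[(a)]
\item The expected number of nodes that output at least $3B$ distinct correct pairs in the window is at most $CTBF\log^2n$.
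\item The expected number of nodes that output, in the window, a correct pair whose time stamp lies in the window is at most $CT\min\{B,T\}F\log^2n$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $N=\sum_{t,a}|I_{t,a}|$, so that $\E_\Q N=2Tnp=O(T)$.

\emph{1) Information held by the observer.} Apart from the identities of its cellmates, a node learns in one slot only the selected pair and the exchange. These take at most $2^{3F}$ values. The set of cellmates has entropy $O(\log n)=O(F)$. Hence
\[
\mathsf{H}(S_j(t)\mid\cF_0)\le C\min\{B,T\}F.
\]
Under $\Q$, the probed sets are independent of the network. By the chain rule,
\begin{align*}
\sum_t\mathsf{I}(\xi_t;\Gamma_{>t}\mid\cF_{t-1})&\le\mathsf{I}(\cF_T;\Gamma\mid\cF_0)\\
&\le\mathsf{H}(\Gamma\mid\cF_0,(I_{t,a})_{t,a})\\
&\le CT\min\{B,T\}F.
\end{align*}
Applying Lemma~\ref{lem:sub} conditionally on $\cF_{t-1}$, for each $t$, gives
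\begin{equation}\label{eq:info}
\sum_{d,t}\E_\Q\chi(r_{d,t})\le CT\min\{B,T\}F\log^2n.
\end{equation}

\emph{2) Replays.} The \emph{replay} of node $d$ from a buffer content $\sigma$ simulates $d$ through the window, starting from $\sigma$. In slot $t$ it takes the cellmates of $d$ to be $I_{t,A_t}\setminus\{d\}$, with the buffer contents recorded in $\Gamma_t$. The only packets that it reads are those generated by $d$ and by probed nodes.

Let $\cE_d$ be the event that the replay from $S_d(1)$ has the property in (a) or in (b), according to the part being proved. Under $\Pd$, this replay reproduces the true outputs of $d$. The quantity to be bounded is therefore $\sum_d\Pd(\cE_d)$. By Lemma~\ref{lem:cmp} and \eqref{eq:info}, it remains to show that $\sum_d\Q(\cE_d)$ is $O(TBF)$ in (a) and $O(T\min\{B,T\}F)$ in (b).

\emph{3) Counting for (a).} Work under $\Q$, and use the three-coloring of flows from the proof of Theorem~\ref{thm:ach}. Fix a color, and let $\mathcal{U}$ be the set of sources of this color that are never probed. Condition on the probed sets, the selectors, all positions and generation times, the shared string, and all packets of sources outside $\mathcal{U}$. The packets of the sources in $\mathcal{U}$ remain independent and uniform. Also, $\varphi(i)\notin\mathcal{U}$ for $i\in\mathcal{U}$.

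The list of recorded buffer contents has at most $2^{BFN}$ possible values. Fix one value $y$. For $i\in\mathcal{U}$, each $\sigma$ now determines the outputs of the replay of $\varphi(i)$, which number at most $n^2\le2^{F/2}$. Distinct correct pairs have distinct time stamps. So the probability that some $\sigma$ yields $3B$ distinct correct pairs is at most
\[
2^{BF}\,(2^{F/2})^{3B}\,2^{-3BF}=2^{-BF/2}\le1/n.
\]
For fixed $y$, these events are independent over $i\in\mathcal{U}$. If $Z_y$ counts those that occur, then $\E2^{Z_y}\le(1+1/n)^n\le e$. Jensen's inequality gives
\[
\E\max_yZ_y\le\log\sum_y\E2^{Z_y}\le BFN+2.
\]
This bound covers the true value of $y$, however it depends on the packets. Adding the at most $N$ probed sources and summing over the colors gives $\sum_d\Q(\cE_d)=O(TBF)$.

\emph{4) Counting for (b).} Condition also on all packets generated before the window. This fixes the initial buffers. A recorded buffer content is then determined by what its node has learned during the window. So there are at most $2^{3\min\{B,T\}FN}$ possible lists $y$. For a fixed $y$ and $i\in\mathcal{U}$, the replay of $\varphi(i)$ outputs a correct pair stamped in the window with probability at most $n^22^{-F}\le1/n$. The argument of part 3 now gives $\sum_d\Q(\cE_d)=O(T\min\{B,T\}F)$.
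\end{IEEEproof}

\subsection{Throughput and End-to-end Delay}

\begin{theorem}\label{thm:conv}
(\textbf{Main result: converse}) Under every protocol, the throughput averaged over the flows is at most $CB^2F\log^3n/n$. In particular,
\begin{equation}\label{eq:conv}
\mu(n,B,F)\le C\,\frac{B}{n}\cdot BF\log^3n.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Consider any interval of $T_0$ slots, where $T_0$ is the power of two in $(n/2,n]$. Call a dyadic subinterval \emph{rich for $d$} if $d$ outputs at least $3B$ distinct correct pairs in it. A single slot is never rich, and an interval containing a rich one is rich.

If $N_d$ subintervals are rich for $d$, then the maximal subintervals that are not rich partition the interval into $N_d+1$ pieces. So at most $3B(N_d+1)$ packets are delivered to $d$. By Lemma~\ref{lem:window}(a), the $T_0/T$ subintervals of length $T$ contribute at most $CT_0BF\log^2n$ to $\sum_d\E N_d$. There are $O(\log n)$ lengths. The expected number of deliveries in the interval is thus at most
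\[
3B\big(n+CT_0BF\log^3n\big).
\]
Dividing by $nT_0$ proves the theorem.
\end{IEEEproof}

\begin{theorem}\label{thm:delay}
Let $D\ge1$ be an integer. If a protocol delivers each packet within $D$ slots with probability at least $1/2$, then
\begin{equation}\label{eq:delay}
\min\Big\{\lambda,\frac1D\Big\}\le\frac{C\min\{B,D\}\,F\log^2n}{n}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The claim is immediate if $D>n/2$. Otherwise, take a window of $2D$ slots. Let $Z_i$ count the packets of flow $i$ that are generated in its first half and delivered within the window. Then $\E Z_i\ge\lambda D/2$. Also $Z_i$ is at most the number of packets generated in the first half, so $\E Z_i^2\le\lambda D+(\lambda D)^2$. By the Cauchy--Schwarz inequality,
\[
\Pr(Z_i\ge1)\ge\frac{\lambda D}{4(1+\lambda D)}\ge\frac{\min\{1,\lambda D\}}{8}.
\]
Sum over $i$ and apply Lemma~\ref{lem:window}(b).
\end{IEEEproof}

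\section{Case Studies}\label{sec:cases}

\subsection{Small Buffers}

\begin{corollary}\label{cor:small}
Suppose that $2\le B=n^{o(1)}$.
\begin{enumerate}[(a)]
\item If $F=n^{o(1)}$, then $\mu=n^{-1+o(1)}$. If $B$ and $F$ are polylogarithmic, then $\mu$ is within a polylogarithmic factor of \eqref{eq:twohop}.
\item If $F=\lceil n^\gamma\rceil$ for a fixed $0<\gamma\le1$, then
\[
n^{-1+c\gamma}\le\mu\le n^{-1+\gamma+o(1)}.
\]
\item Fix $0<\epsilon<1$. If $F\ge n^{C\epsilon^{-1}\log(2/\epsilon)}$ and $\lambda=n^{-\epsilon}$, then each packet can be delivered within $n^\epsilon$ slots with probability $1-o(1)$. Conversely, throughput $\Omega(n^{-\epsilon})$ requires $F\ge n^{1-\epsilon-o(1)}$.
\item Fix $0<\eta<1$. If $F\ge n^{C\log n\log\log n}$ and $\lambda=c\eta/\log^2n$, then each packet can be delivered within $C\log^2n$ slots with probability at least $1-\eta-o(1)$.
\end{enumerate}
\end{corollary}

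\begin{IEEEproof}
The upper bounds on $\mu$, and the lower bound on $F$ in (c), follow from Theorem~\ref{thm:conv}. The rest follows from Theorem~\ref{thm:ach}. For (a), take $h=2$ and $\rho=1$. For (b), take $\rho=2$ and let $h$ be a power of two of order $F^{c'}$, for a small constant $c'$. For (c) and (d), use only two packets of each buffer and let $h$ be the largest power of two not exceeding $n/6$. Take $\rho=\lceil2/\epsilon\rceil$ in (c) and $\rho=\log h$ in (d).
\end{IEEEproof}

\subsection{Large Buffers}

Let $B\le n/6$, and let $h$ be the largest power of two not exceeding $n/(3B)$. For integers $1\le\rho\le\log h$ and $F\ge(n/B)^{C\rho\log(2\rho)}$, Theorem~\ref{thm:ach} gives
\[
\mu\ge\frac{c\,(B/n)^{1/\rho}}{\rho\log(n/B)}.
\]
In the other direction, \eqref{eq:conv} says nothing once $B^2F\ge n$. However, large buffers do not help when packets are short and the delay is small.

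\begin{corollary}\label{cor:nm}
Let $B$ be arbitrary and let $D\le c\sqrt{n/F}/\log n$. If a protocol delivers each packet within $D$ slots with probability at least $1/2$, then $D/\lambda\ge cn/(F\log^2n)$.
\end{corollary}

\begin{IEEEproof}
The right side of \eqref{eq:delay} is at most $CDF\log^2n/n$, which is less than $1/D$. So it bounds $\lambda$.
\end{IEEEproof}

For polylogarithmic $F$ and delays in this range, the bound of \cite{NM} thus holds for all codes up to polylogarithmic factors. For sufficiently large polynomial $F$ it fails by almost a factor of $n$, since Corollary~\ref{cor:small}(c) has $D/\lambda=n^{2\epsilon}$.

\section{Conclusion}\label{sec:concl}

With i.i.d.\ mobility and buffers of $n^{o(1)}$ packets, the standing of the two-hop formula \eqref{eq:twohop} depends on the packet length. For subpolynomial lengths, no protocol improves on it by more than a factor $n^{o(1)}$. For large enough polynomial lengths, coding across flows gives throughput $n^{-\epsilon}$ and delay $n^\epsilon$ with two-packet buffers and all overhead included.

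We have not determined the exact exponent between these regimes. The packet length needed for throughput $n^{-\epsilon}$ lies between $n^{1-\epsilon-o(1)}$ and $n^{O(\epsilon^{-1}\log(2/\epsilon))}$. We have also not optimized the constants, and the protocol is not meant for networks of moderate size. Two further questions are whether the factor $BF$ in \eqref{eq:conv} can be replaced by $F$, and what holds under mobility with memory.

\appendices

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

\emph{Parameters.} Put
\[
\ell=R\tau,\quad\Delta=(R-1)\ell,\quad w_r=(R-r)\tau,\quad a_r=w_r+\tau,
\]
and choose a prime $q$ with $KR\ell<q\le2KR\ell$. A \emph{form} is a homogeneous polynomial over $\mathbb{F}_q$ in the variables $z=(z_0,\dots,z_\ell)$. Forms of degree $j$ make up a space of dimension $M(j)=\binom{j+\ell}{\ell}$, and
\begin{equation}\label{eq:ratio}
M(j)/M(j-1)=1+\ell/j.
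\end{equation}
Let $L=M(\Delta)=\binom{R\ell}{\ell}$. Then $3\le L\le(eR)^\ell=K^{R\log(eR)}$.

For $P\in\mathbb{F}_q^{\ell+1}$, let $\partial_P=\sum_iP_i\,\partial/\partial z_i$. These operators commute. For a form $f$ of degree $j<q$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
f(P+z)=\sum_{i=0}^j\frac{(\partial_P^if)(z)}{i!}.
\end{equation}
So $\partial_P^if$ determines, linearly, all terms of $f(P+z)$ of degree at most $j-i$. These terms vanish if $\partial_P^if=0$. Every form below has degree at most $\Delta+\ell<q$.

\emph{Interpolating forms.} We claim that there are points $P_1,\dots,P_K$ and forms $G_{r,j}$ of degree $a_r$, for $1\le r<R$ and $j\in[K]$, such that
\begin{equation}\label{eq:interp}
G_{r,j}(P_j)\ne0,\qquad\partial_{P_i}^{\tau+1}G_{r,j}=0\quad(i\ne j).
\end{equation}
Choose the points independently and uniformly. The second requirement consists of $(K-1)M(w_r-1)$ homogeneous linear conditions. Since $a_r\le\ell$, \eqref{eq:ratio} gives $M(a_r)\ge2^{\tau+1}M(w_r-1)$. So there is a nonzero solution $G_{r,j}$, and we choose it as a function of the points other than $P_j$. By the Schwartz--Zippel lemma, it vanishes at $P_j$ with probability at most $\ell/q$. There are fewer than $KR$ pairs $(r,j)$, so a union bound proves the claim.

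\emph{Encoding.} Identify $x_k$ with a form $X_k^1$ of degree $\Delta$. Once $\pi_r$ is known, for $r<R$, the server computes
\[
Y_r=\sum_kG_{r,\pi_r(k)}X_k^r,\qquad X_k^{r+1}=\partial_{P_{\pi_r(k)}}^{a_r}Y_r.
\]
Each $X_k^{r+1}$ again has degree $\Delta$. Hint $j$ of round $r$ is
\[
Z_{1,j}=\big(\partial_{P_j}^{w_1}X_k^1\big)_{k\le k_0},\qquad
Z_{r,j}=\partial_{P_j}^{w_r}Y_{r-1}\quad(r\ge2).
\]
After preparing the hints of round $r$, the server needs only the forms $X_k^r$. This proves (c).

By \eqref{eq:ratio},
\[
\frac{L}{M(\Delta-w_1)}\ge\Big(1+\frac1{R-1}\Big)^{(R-1)\tau}\ge K,
\]
so $Z_{1,j}$ has at most $L$ symbols. For $r\ge2$, the hint has degree $\Delta+a_{r-1}-w_r=\Delta+2\tau$, and
\[
\frac{M(\Delta+2\tau)}{L}\le e^{2\tau/(R-1)}\le K^{3/(R-1)}.
\]
This proves (a).

\emph{Decoding.} Fix a user $k$ and a round $r$. Put $j=\pi_r(k)$ and $P=P_j$. From $Z_{r,j}$, the user can compute $\partial_P^{w_r}X_l^r$ for every $l$. For $r=1$ this is immediate, and for $r\ge2$,
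\[
\partial_P^{w_r}X_l^r=\partial_{P_{\pi_{r-1}(l)}}^{a_{r-1}}Z_{r,j}.
\]
Since $w_R=0$, the last hint gives $X_k^R$.

Let $r<R$. We show that $X_k^r$ is a linear function of $X_k^{r+1}$ and $Z_{r,j}$. Work in the ring of polynomials in $z$ modulo the terms of degree greater than $\Delta$. By \eqref{eq:taylor}, $X_k^{r+1}=\partial_P^{a_r}Y_r$ determines $Y_r(P+z)$ in this ring.

For $l\ne k$, \eqref{eq:interp} shows that $G_{r,\pi_r(l)}(P+z)$ has no terms of degree below $w_r$. Its product with $X_l^r(P+z)$ therefore depends only on the terms of $X_l^r(P+z)$ of degree at most $\Delta-w_r$. These terms are determined by $\partial_P^{w_r}X_l^r$, which the user knows.

Subtracting these products from $Y_r(P+z)$ leaves $G_{r,j}(P+z)X_k^r(P+z)$. The first factor has a nonzero constant term, so it is invertible in the ring. The second has degree at most $\Delta$, so it is recovered exactly, and with it $X_k^r$.

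Thus $X_k^r=\Theta_rX_k^{r+1}+\Theta'_rZ_{r,\pi_r(k)}$ for linear maps $\Theta_r,\Theta_r'$ determined by $k$ and $\pi_1,\dots,\pi_r$. Substituting these identities into one another proves (b).

\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

The matchings of different steps are independent. Fix $i\in V$ and $j\in V'$. Consider the event that they are selected together in the $t$th slot of a step, and that neither was selected with a node of the opposite set earlier in the step. Its probability is at least $\theta(1-2h\theta(t-1))\ge\theta/2$. These events are disjoint for different $t$, and each implies that $i$ and $j$ are matched. So they are matched with probability at least $1/(8h)$.

Let $\Omega$ be the matrix of one step, which replaces the entries of a vector at two matched nodes by their average. It preserves the sum of the entries. If this sum is zero for a vector $y$, then
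\[
\sum_{i\in V,\,j\in V'}(y_i-y_j)^2=h\|y\|^2+2\Big(\sum_{i\in V}y_i\Big)^2\ge h\|y\|^2.
\]
Each matched pair lowers $\|y\|^2$ by $(y_i-y_j)^2/2$. Hence $\E\|\Omega y\|^2\le(15/16)\|y\|^2$.

The fraction of the tokens launched by $i$ that end at $v$ is the $(v,i)$ entry of $\Omega_\tau\cdots\Omega_1$. The squared deviations of all entries of this matrix from $1/(2h)$ have expected sum at most $2h(15/16)^\tau$. If the phase is not good, the sum exceeds $1/(16h^2)$. Markov's inequality completes the proof.

\section{Proof of Lemma~\ref{lem:sub}}\label{app:sub}

We use the following result \cite[Theorem~2]{BLM}. Let $Z$ be a function of independent variables $\xi=(\xi(1),\dots,\xi(n))$. Let $Z^{(i)}$ be its value after $\xi(i)$ is resampled, and put $V_+=\sum_i\E[(Z-Z^{(i)})_+^2\mid\xi]$. For $\eta,\vartheta>0$ with $\eta\vartheta<1$,
\begin{equation}\label{eq:blm}
\ln\E e^{\eta(Z-\E Z)}\le\frac{\eta\vartheta}{1-\eta\vartheta}\ln\E e^{\eta V_+/\vartheta}.
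\end{equation}

The density $r_d$ does not depend on the auxiliary coin. In this proof we therefore omit the coin, and let $u_d$ be the law of $J^d\subseteq[n]\setminus\{d\}$.

Let $k=\lceil\ln n\rceil$. Then $u_d(|J|\ge k)\le(enp/k)^k\le1/(2n)$. Since $\psi(r)\le1+r$ and $\E r_d(J)=1$, the sets with $|J|\ge k$ contribute at most $1$ to $\sum_d\E\chi(r_d)$.

Fix a value of $\Gamma'$, and let $\nu$ be the corresponding conditional law of $\xi$. Put
\[
S=\sum_d\sum_{|J|<k}u_d(J)\psi(r_d(J)).
\]
It suffices to prove $S\le Ck^2\,\mathrm{KL}(\nu\,\|\,\mathrm{uniform})$, because this divergence averages to $\mathsf{I}(\xi;\Gamma')$. From now on, $\E$ refers to uniform $\xi$. Define
\[
f_d(J)=\min\{r_d(J)-1,1\}\mathbf{1}_{\{|J|<k\}},\quad Z=\sum_df_d(J^d).
\]
Then $\E_\nu Z-\E Z=S$ and $\sum_d\E f_d(J^d)^2\le S$.

For a set $A$ of nodes, let $w(A)=\sum_{d\in A}f_d(A\setminus\{d\})$. Then $Z$ is the sum of $w$ over the occupant sets of the cells. We have $|w|\le k$, and $w(A)=0$ unless $1\le|A|\le k$. By the Cauchy--Schwarz inequality,
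\[
\|w\|^2:=\sum_{A\ne\emptyset}p^{|A|-1}w(A)^2\le k(1-p)^{-n}S\le CkS.
\]

If node $i$ moves from a cell with occupants $A$ to another cell with occupants $A'$, then $Z$ decreases by
\[
w(A)-w(A\setminus\{i\})+w(A')-w(A'\cup\{i\}).
\]
Each cell is chosen with probability $p$. It follows that $V_+\le4\|w\|^2+\sum_Av(A)$, where the first term accounts for empty cells, $A$ ranges over the nonempty occupant sets, and
\begin{multline*}
\tfrac14v(A)=(|A|+np)\,w(A)^2+\sum_{i\in A}w(A\setminus\{i\})^2\\
+p\sum_{i\notin A}w(A\cup\{i\})^2.
\end{multline*}
We have $v\le Ck^3$. Exchanging the order of summation gives
\[
\sum_{A\ne\emptyset}p^{|A|-1}v(A)\le8(k+np)\|w\|^2\le Ck^2S.
\]

Choose $\beta=c/k^3$ so that $\beta v\le1$, and hence $e^{\beta v}\le1+2\beta v$. Given disjoint nonempty sets $A_1,\dots,A_j$ are all occupant sets with probability at most $\prod_ip^{|A_i|-1}$. Expanding the product over cells therefore yields
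\[
\E e^{\beta V_+}\le e^{4\beta\|w\|^2}\prod_{A\ne\emptyset}\big(1+2\beta v(A)p^{|A|-1}\big)\le e^{C\beta k^2S}.
\]

Apply \eqref{eq:blm} with $\eta=c'/k^2$ and $\vartheta=\eta/\beta$. For a small enough constant $c'$ we have $\eta\vartheta\le1/2$ and
\[
\ln\E e^{\eta(Z-\E Z)}\le2C\eta^2k^2S\le\eta S/2.
\]
The variational inequality for relative entropy now gives $\eta S\le\mathrm{KL}(\nu\,\|\,\mathrm{uniform})+\eta S/2$, as required.

\section{Proof of Lemma~\ref{lem:cmp}}\label{app:cmp}

Write $J_t=J_t^d$, and let $\E$ denote expectation under $\Q$. Let $\cH_t$ be generated by $\cF_t$, $\Gamma_{>t}$ and $A_{>t}$. Working backward in time, we construct $\cH_t$-measurable functions $g_t\ge0$ such that
\begin{equation}\label{eq:dom}
\E[g_t\mathbf{1}_\cE]\le\Pd(\cE)\qquad\text{for all }\cE\in\cH_t.
\end{equation}
We write $\bar g_t$ for the average of $g_t$ over the selectors $A_{>t}$. The construction will ensure that $\bar g_t\le2$. Start with $g_T=1$.

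\emph{Construction.} Given $g_t$, let $\cC$ be generated by $\cF_{t-1}$ and $\Gamma_{>t}$, and put $r=r_{d,t}$. Define
\[
G(J)=\E[g_t\mid\cC,A_{>t},J_t=J],
\]
with $G(J)=0$ if $r(J)=0$. Let $\bar G(J)$ be its average over $A_{>t}$. The selectors are independent of everything else under $\Q$, so $\bar G(J)=\E[\bar g_t\mid\cC,J_t=J]$. With $I=I_{t,A_t}$ and the convention $0/0=0$, set
\[
Y(J)=\min\{r(J)\bar G(J),2\},\qquad g_{t-1}=Y(I)\frac{G(I)}{\bar G(I)}.
\]

We check \eqref{eq:dom} for $t-1$. Let $f(J)\ge0$ be measurable with respect to $\cC$ and $A_{>t}$ for each $J$. By \eqref{eq:dom} for $t$,
\begin{align*}
\E_{\Pd}f(J_t)\ge\E[g_tf(J_t)]&=\E\sum_Ju(J)r(J)G(J)f(J)\\
&=\E[r(I)G(I)f(I)].
\end{align*}
The last step holds because, under $\Q$, the set $I$ has law $u$ and is independent of $(\cC,A_{>t})$. Under $\Pd$ we have $I=J_t$. Now $\cH_{t-1}$ is generated by $(\cC,A_{>t},I)$ together with $A_t$ and the unselected set of slot $t$. Under both laws, these last two are independent of $(\cC,A_{>t},I)$ and have the same distribution. So $r(I)G(I)$ satisfies \eqref{eq:dom} on $\cH_{t-1}$, and so does the smaller function $g_{t-1}$.

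Note that $\bar g_{t-1}=(Y_1+Y_2)/2\le2$, where $Y_a=Y(I_{t,a})$. Given $\cC$, the variables $Y_1$ and $Y_2$ are i.i.d.\ under $\Q$.

\emph{Two potentials.} Let $U(x)=x\ln(x/2)-x+2$ for $0\le x\le2$, and $U(x)=0$ for $x\ge2$. This function is convex and nonincreasing. Put
\[
\Phi_t=\E U(\bar g_t)-U(1),\qquad\Psi_t=\E\big[g_t\ln(g_t/\bar g_t)\big].
\]
Both vanish at $t=T$. By Jensen's inequality and $\E\bar g_t\le1$, both are nonnegative. Define
\begin{align*}
\Lambda&=\E[U(Y_1)-U(\bar g_{t-1})\mid\cC]\\
&=\E[Y_1\ln Y_1-\bar g_{t-1}\ln\bar g_{t-1}\mid\cC].
\end{align*}
Since $U''\ge1/2$ on $(0,2)$,
\begin{equation}\label{eq:var}
\Lambda\ge\E[(Y_1-Y_2)^2\mid\cC]/16=\mathrm{Var}(Y_1\mid\cC)/8.
\end{equation}

\emph{Change in $\Psi$.} We have
\[
\Psi_{t-1}=\E\Big[g_{t-1}\ln\frac{Y(I)}{\bar g_{t-1}}\Big]+\E\Big[g_{t-1}\ln\frac{G(I)}{\bar G(I)}\Big].
\]
Averaging over the selectors shows that the first term equals $\E\Lambda$. Let $\kappa(J)\ge0$ be the average of $(G/\bar G)\ln(G/\bar G)$ over $A_{>t}$. Since $Y\le r\bar G$, the second term is
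\[
\E\sum_Ju(J)Y(J)\kappa(J)\le\E\Big[G(J_t)\ln\frac{G(J_t)}{\bar G(J_t)}\Big]\le\Psi_t.
\]
The last step is Jensen's inequality for the jointly convex function $x\ln(x/y)$. Hence
\begin{equation}\label{eq:psi}
\Psi_{t-1}\le\Psi_t+\E\Lambda.
\end{equation}

\emph{Change in $\Phi$.} Fix $J$, and suppose first that $x=r\bar G>0$. Convexity gives $U(\bar G)\ge U(x)+U'(x)(\bar G-x)$. Multiplying by $r$, and using $U(x)=U(Y)$ and $xU'(x)-U(x)=Y-2$, we obtain
\[
U(Y)-rU(\bar G)\le(r-1)(Y-2).
\]
This also holds, with equality, when $x=0$.

Average this inequality with respect to $u$. Since $r$ has mean one, we may replace $Y-2$ by $y=Y-\E[Y_1\mid\cC]$, which satisfies $|y|\le2$. Considering $r\le2$ and $r>2$ separately shows that $(r-1)y\le4\psi(r)+y^2/16$. With \eqref{eq:var}, this gives
\[
\E U(Y_1)\le\E U(\bar G(J_t))+4\E\chi(r)+\E\Lambda/2.
\]
By Jensen's inequality, $\E U(\bar G(J_t))\le\E U(\bar g_t)$. Also $\E U(\bar g_{t-1})=\E U(Y_1)-\E\Lambda$. Therefore
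\begin{equation}\label{eq:phi}
\Phi_{t-1}\le\Phi_t+4\E\chi(r_{d,t})-\E\Lambda/2.
\end{equation}

\emph{Conclusion.} Add half of \eqref{eq:psi} to \eqref{eq:phi} and sum over $t$. Since $\Phi_0\ge0$,
\[
\Phi_0+\Psi_0\le2\Phi_0+\Psi_0\le8\sum_t\E\chi(r_{d,t}).
\]
Since $\bar g_0\le2$, direct substitution gives
\[
\Phi_0+\Psi_0=\E[g_0\ln g_0-g_0+1]+(1-\E g_0)\ln2.
\]
Let $\cE\in\cH_0$. Applying \eqref{eq:dom} to its complement gives $\Pd(\cE)\le\E[g_0\mathbf{1}_\cE]+1-\E g_0$. For all $x\ge0$, we have $x\ln x-x+1\ge0$ and $x\ln2\le1+(x\ln x-x+1)$. Consequently
\[
\Pd(\cE)\ln2\le\Q(\cE)+\Phi_0+\Psi_0.
\]
The lemma follows because $1/\ln2<2$ and $8/\ln2<12$.

\begin{thebibliography}{99}

\bibitem{GT} M.~Grossglauser and D.~N.~C. Tse, ``Mobility increases the capacity of ad hoc wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, no.~4, 2002.

\bibitem{NM} M.~J. Neely and E.~Modiano, ``Capacity and delay tradeoffs for ad hoc mobile networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

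\bibitem{HC} J.~D. Herdtner and E.~K.~P. Chong, ``Throughput-storage tradeoff in ad hoc networks,'' in \emph{Proc. IEEE INFOCOM}, 2005.

\bibitem{Liu} J.~Liu, M.~Sheng, Y.~Xu, J.~Li, and X.~Jiang, ``End-to-end delay modeling in buffer-limited MANETs: A general theoretical framework,'' arXiv:1509.06969, 2015.

\bibitem{Liu2} J.~Liu, M.~Sheng, Y.~Xu, J.~Li, and X.~Jiang, ``On throughput capacity for a class of buffer-limited MANETs,'' arXiv:1509.06916, 2015.

\bibitem{Liu3} J.~Liu, Y.~Xu, Y.~Shen, X.~Jiang, and T.~Taleb, ``On performance modeling for MANETs under general limited buffer constraint,'' arXiv:1609.02252, 2016.

\bibitem{YYS} L.~Ying, S.~Yang, and R.~Srikant, ``Coding improves the optimal delay-throughput trade-offs in mobile ad-hoc networks: Two-dimensional i.i.d. mobility models,'' arXiv:cs/0611144, 2006.

\bibitem{KYS} Z.~Kong, E.~M. Yeh, and E.~Soljanin, ``Coding improves the throughput-delay trade-off in mobile wireless networks,'' arXiv:0908.4211, 2009.

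\bibitem{ZZF} C.~Zhang, X.~Zhu, and Y.~Fang, ``On the improvement of scaling laws for large-scale MANETs with network coding,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~27, no.~5, pp.~662--672, 2009.

\bibitem{UN} R.~Urgaonkar and M.~J. Neely, ``Network capacity region and minimum energy function for a delay-tolerant mobile ad hoc network,'' arXiv:1101.1712, 2011.

\bibitem{Andrews} J.~Andrews \emph{et al.}, ``Rethinking information theory for mobile ad hoc networks,'' arXiv:0712.2467, 2007.

\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{MT} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.

\bibitem{STD} K.~Shanmugam, A.~M. Tulino, and A.~G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa-Szemer\'edi graphs,'' arXiv:1701.07115, 2017.

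\bibitem{AMS} N.~Alon, A.~Moitra, and B.~Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' in \emph{Proc. ACM STOC}, 2012, pp.~1079--1090.

\bibitem{WY} D.~Woodruff and S.~Yekhanin, ``A geometric approach to information-theoretic private information retrieval,'' \emph{SIAM J. Comput.}, vol.~37, no.~4, 2007.

\bibitem{Val} L.~G. Valiant, ``A scheme for fast parallel communication,'' \emph{SIAM J. Comput.}, vol.~11, no.~2, 1982.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah, ``Randomized gossip algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{CLL} E.~Carlen, E.~H. Lieb, and M.~Loss, ``An inequality of Hadamard type for permanents,'' \emph{Methods Appl. Anal.}, vol.~13, no.~1, 2006.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, ``Concentration inequalities using the entropy method,'' \emph{Ann. Probab.}, vol.~31, no.~3, pp.~1583--1614, 2003.

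\end{thebibliography}

\end{document}
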